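\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{myprop}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}

\begin{document}

\title{Gossip Cannot Be Accelerated over Mobile Networks: Tight Quadratic Lower Bounds for Averaging and Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a fixed ring of $n$ agents, momentum reduces the convergence time of gossip from order $n^2$ to order $n$. We ask whether this speedup extends to time-varying networks, and show that it does not, even if the graph is an unweighted ring in every round. First, every averaging protocol that conserves the sum of the agents' values under link failures needs $\Omega(n^2\log(1/\epsilon))$ rounds. The protocol may be nonlinear and randomized, with unlimited memory and messages. Second, every linear gossip method with prescribed coefficients needs $\Omega(n^2\sqrt{\kappa}\log(1/\epsilon))$ rounds to minimize a sum of smooth functions with condition number $\kappa$. This class contains the standard gradient tracking and primal-dual methods and their accelerated versions. Known algorithms match both bounds. Earlier lower bounds for optimization over time-varying graphs measure how fast information travels, so they cannot grow faster than linearly in $n$. We pass this limit with a signed measure on connected graph sequences under which one side of the network never hears the other. The results extend to tori and to graphs that stay fixed for several rounds.
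\end{abstract}

\section{Introduction}

In decentralized learning, $n$ agents fit a common model while communicating only with their neighbors \cite{nor18}. The basic operation is gossip, in which each agent moves its value toward the values of its neighbors. Gossip needs no routing or coordinator, and it keeps the network average intact when links fail. Its weakness is speed: on a ring it takes order $n^2$ rounds. If the graph is fixed, momentum reduces this to order $n$ \cite{ols17,sca17}. If the graph changes, the guarantees for gossip methods have remained quadratic. To our knowledge, it has been open whether this gap can be closed.

In this paper, we study the gap on the simplest time-varying networks, whose shape is fixed and whose agents change places. Three questions arise. a)~Can memory, momentum or nonlinear updates make gossip subquadratic? b)~Can an optimization method spread the cost of mixing over its iterations, so that the factor $n^2$ does not multiply the iteration count? c)~For how long must the graph stay fixed before linear time becomes possible? For the two classes of algorithms defined in Section~\ref{sec:classes}, the answer to a) and b) is no, and the answer to c) is order $n$ rounds.

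\subsection{Prior and related work}

Averaging takes $O(n^2\log(1/\epsilon))$ rounds on any sequence of connected undirected graphs \cite{noot09}. In \cite{ot11}, a quadratic lower bound was proved for smooth updates in which each agent stores one number. On fixed graphs that bound fails once memory is allowed, as shown by lifted Markov chains \cite{jss10} and by the linear-time protocol of \cite{ols17}.

For optimization, let $\kappa$ be the condition number of the local functions and $\chi$ that of the graph Laplacian. The optimal number of rounds on fixed graphs is of order $\sqrt{\chi\kappa}\log(1/\epsilon)$ \cite{sca17}. On time-varying graphs, linear convergence was obtained in \cite{nos17}, and the rate $\chi\sqrt{\kappa}\log(1/\epsilon)$ in \cite{adom,kov21,lilin}. The closest work to ours is the matching lower bound of \cite{kov21}, which uses stars with a changing center and has $\chi=\Theta(n)$. Lower bounds for slowly changing graphs appear in \cite{met23,met24}, and acceleration under slow variation is studied in \cite{dvi26}. In \cite{yk26}, an extra factor $\log(n/\chi)$ was obtained in terms of the global condition number.

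These lower bounds follow the nonzero coordinates of the iterates through the network. On connected graphs, information reaches every agent within $n-1$ rounds. Such arguments therefore cannot give a network factor larger than $n$, whereas a ring has $\chi=\Theta(n^2)$. A different approach \cite{svl20} analyzes families of algorithms with fixed parameters against all matrices of a given spectral gap. Those matrices are not tied to an unweighted sparse graph of a given size.

There are also protocols that do not work by gossip, such as flooding, network coding \cite{hk11} and randomized sketches \cite{cl18}. They can run in linear time, with messages that grow with $n$ or with the accuracy. Our lower bounds do not apply to them.

\subsection{Motivation and contributions}

The case $\chi\gg n$ includes the networks on which acceleration matters most, and existing theory leaves a factor of $n$ undecided there. We close this gap for gossip algorithms with two results.

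First, we construct one random sequence of rings on which every conservative protocol makes exactly the same expected progress. This gives a quadratic lower bound with no assumption on memory, bandwidth or smoothness.

Second, we prove that for linear gossip methods the quadratic factor multiplies $\sqrt{\kappa}\log(1/\epsilon)$. The main step shows that a perturbation of size $O(n^{-2})$ blocks all transmission through a suitable chain of order $n$ agents. We realize this perturbation by giving some graph sequences negative weight.

Some ingredients are classical. The objective is Nesterov's quadratic \cite{nes04}, split between two groups of agents as in \cite{as15,sca17}. Viewing the output as a polynomial in a parameter is in the spirit of the polynomial method \cite{ns94} and of lower bounds for oblivious algorithms \cite{as16}. The perturbation is a discrete analogue of the transformation operators of Sturm--Liouville theory \cite{lev87}.

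\subsection{Outline}

Section~\ref{sec:prelim} describes the networks and the algorithms. Section~\ref{sec:prob} states the problem and the known upper bounds. Section~\ref{sec:design} constructs the hard graph sequences, and Section~\ref{sec:bounds} derives the lower bounds. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries: Mobile Networks, Decentralized Optimization and Gossip}\label{sec:prelim}

In this section, we fix the network model, the two tasks and the two classes of algorithms.

\subsection{Network model}

Let $\mathcal G$ be the Cartesian product of a cycle of length $N$ and a connected graph $\mathcal H$. We call its $n$ vertices \emph{sites}. If $\mathcal H$ is a single vertex, then $\mathcal G$ is a ring and $n=N$. If $\mathcal H$ is a product of cycles of length $N$, then $\mathcal G$ is a torus. For rings and for tori of fixed dimension, the ratio $\chi$ of the largest to the smallest positive Laplacian eigenvalue is $\Theta(N^2)$.

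Each of the $N$ copies of $\mathcal H$ is a \emph{slice}. An \emph{arc} is a set of consecutive slices, and a \emph{cut} is the set of edges between two adjacent slices.

A \emph{placement} is a bijection from agents to sites. Two agents are neighbors if their sites are adjacent. Time is divided into \emph{periods} of $\tau\ge1$ rounds, and a \emph{$\tau$-mobile sequence} uses one placement in each period. The main case is $\tau=1$. The graph of every round is isomorphic to $\mathcal G$, and we denote its Laplacian in round $t$ by $\mathbf L_t$. A run of $T$ rounds has $K=\lceil T/\tau\rceil$ periods, the last of which may be incomplete.

\subsection{Averaging and decentralized optimization}

In the averaging problem, agent $i$ holds $a_i\in\mathbb R$ and must estimate $\bar a=\frac1n\sum_i a_i$. In the optimization problem, agent $i$ holds an $L$-smooth, $\mu$-strongly convex function $f_i$ on $\mathbb R^d$, and the agents must approximate
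\begin{align}
\mathbf x^*=\arg\min_{\mathbf x} f(\mathbf x),\qquad f=\frac1n\sum_{i=1}^n f_i .
\end{align}
We write $\kappa=L/\mu$ and measure the scale of an instance by
\begin{align}
R=\|\mathbf x^*\|+\frac1L\max_i\|\nabla f_i(\mathbf 0)\| .
\end{align}
All norms are Euclidean.

\subsection{Two classes of gossip algorithms}\label{sec:classes}

In a general averaging protocol, each agent knows its identity, $\mathcal G$, $\tau$ and $T$, and may use shared and private random coins. In each round it sees the list of its neighbors, sends them arbitrary messages, and updates an arbitrary state. After $T$ rounds it outputs $x_i(T)$.

\begin{definition}
A protocol is \emph{conservative} if $\sum_i x_i(T)=\sum_i a_i$ for all inputs, all coin outcomes and all sequences of undirected graphs, connected or not.
\end{definition}

Doubly stochastic gossip, load balancing, polynomial filtering and the momentum protocol of \cite{ols17} are conservative. So is any rule in which neighbors agree on an amount to transfer, however they compute it.

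For optimization, we describe a method as a finite program. A \emph{register} is an array $\mathbf z=(\mathbf z_1,\dots,\mathbf z_n)$, where agent $i$ stores $\mathbf z_i\in\mathbb R^d$.

\begin{definition}
A \emph{linear gossip method} starts with the zero register and creates new registers by three kinds of instruction.
\begin{itemize}
\item \emph{Combination:} form a linear combination of existing registers with scalar coefficients.
\item \emph{Oracle call:} apply $\nabla f_i$, $\nabla f_i^*$ or $\mathrm{prox}_{\alpha f_i}$ to a register, with the same choice at every agent $i$.
\item \emph{Exchange:} once in round $t$, form $\mathbf L_t\mathbf z$ for any number of existing registers $\mathbf z$.
\end{itemize}
The output $\mathbf x(T)$ is one of the registers. The program may be random, and may depend on $\mathcal G$, $\tau$, $T$ and even on the functions. It is chosen independently of the graph sequence.
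\end{definition}

Memory, bandwidth and local computation are unlimited. With preset step sizes and mixing matrices $\mathbf I-\eta\mathbf L_t$, the class includes unconstrained Euclidean dual averaging \cite{daw12}, EXTRA \cite{extra}, gradient tracking \cite{nos17}, and the accelerated methods of \cite{sca17,adom,kov21,lilin}. On rings and tori, Metropolis weights have this form.

\section{Problem Formulation}\label{sec:prob}

In this section, we define the two convergence times and recall their upper bounds.

Let $T_{\rm av}(\epsilon)$ be the least $T$ for which some conservative protocol guarantees
\begin{align}
\mathbb E\|\mathbf x(T)-\bar a\mathbf 1\|\le\epsilon\|\mathbf a-\bar a\mathbf 1\|
\end{align}
for all inputs and all $\tau$-mobile sequences. Let $T_{\rm opt}(\kappa,\epsilon)$ be the least $T$ for which some linear gossip method guarantees
\begin{align}
\mathbb E\|\bar{\mathbf x}(T)-\mathbf x^*\|\le\epsilon R,\qquad \bar{\mathbf x}(T)=\frac1n\sum_i\mathbf x_i(T),
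\end{align}
for all instances with given $L$ and $\mu$, in all dimensions, and for all $\tau$-mobile sequences. The expectations are over the algorithm's coins. A lower bound on the error of $\bar{\mathbf x}(T)$ also bounds the average error of the individual agents.

Consider a ring or a torus of fixed dimension, with $\tau\le N$. Write $\lambda=\lambda_{\max}\sin^2\theta$ for a Laplacian eigenvalue. The Fej\'er kernel
\[
\varphi(\lambda)=\left(\frac{\sin((\tau+1)\theta)}{(\tau+1)\sin\theta}\right)^2
\]
is a polynomial of degree $\tau$ in $\lambda$. It satisfies $\varphi(0)=1$, and it lies in $[0,1-\Omega(\tau^2/N^2)]$ at all positive eigenvalues. One period suffices to apply $\varphi(\mathbf L_t)$. Repeating this step, or using $\mathbf I-\varphi(\mathbf L_t)$ as the gossip matrix in the method ADOM+ of \cite{kov21}, gives
\begin{align}
T_{\rm av}&=O\Big(\frac{N^2}{\tau}\log\frac1\epsilon\Big),\label{eq:up1}\\
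T_{\rm opt}&=O\Big(\frac{N^2}{\tau}\sqrt\kappa\log\frac{n\kappa}{\epsilon}\Big).\label{eq:up2}
\end{align}
Our problem is to decide whether the factor $N^2/\tau$ can be reduced, ideally to the value $N$ that holds on a fixed graph.

\begin{remark}
Some restriction on the algorithms is necessary. With unlimited messages, the agents can flood all values in $n-1$ rounds and compute any average exactly. This procedure is neither conservative nor a linear gossip method.
\end{remark}

\section{Design of Hard Graph Sequences}\label{sec:design}

In this section, we build one graph sequence for each task. Both use two random moves, made between periods.

A \emph{shuffle} of a set of sites permutes the agents on those sites uniformly at random. The \emph{window} of half-width $h$ around a cut consists of the $h$ slices on each side of it. A \emph{flip} reverses the order of these $2h$ slices with probability $1/2$, and keeps each agent's coordinate in $\mathcal H$. A reversal does not change which agents within the window are adjacent to each other. Agents near the cut therefore cannot tell on which side they are.

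\subsection{A sequence for averaging}

Let $h=2\tau+2$ and $b=\lfloor N/(2h)\rfloor$, and assume $b\ge4$. Divide the cycle into arcs indexed by $\ell\in\mathbb Z_b$, where arc $\ell$ has $s_\ell\in[2h,4h]$ slices. Start from any placement. Before each period, shuffle every arc, and then flip the window of half-width $h$ around every cut between two arcs. All these moves are independent.

A protocol may postpone changes to its output, so its current estimates need not reflect its progress. We define the \emph{committed value} $c_i^k$ as the output that agent $i$ would produce at time $T$ if there were no edges after period $k$. In particular, $c_i^K=x_i(T)$. Let $u^k_\ell$ be the average of $c_i^k$ over the agents in arc $\ell$ during period $k$. For $k=0$ we use the starting placement.

\begin{myprop}\label{prop:mean}
Fix a conservative protocol, its input and its coins. For $0\le k<K$, conditionally on the first $k$ periods, $\mathbb E[\mathbf u^{k+1}]=\mathbf P\mathbf u^k$, where
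\begin{align}
[\mathbf P\mathbf u]_\ell=u_\ell+\frac{h}{2s_\ell}(u_{\ell-1}-2u_\ell+u_{\ell+1}).\label{eq:P}
\end{align}
\end{myprop}
\textbf{Proof:} See Appendix~\ref{app:mean}. \hfill$\blacksquare$

The matrix $\mathbf P$ does not depend on the protocol. In expectation, mass passes between arcs only because agents move.

\subsection{A sequence for optimization}

Proposition~\ref{prop:mean} controls a single averaging task. To multiply its cost by $\sqrt\kappa$, we must charge a method for every crossing of the network. This requires a finer construction.

Let $m=\lfloor N/(84\tau)\rfloor$ and assume $m\ge1$. Going around the cycle, lay out an arc $\mathcal A$, a corridor, an arc $\mathcal B$ and a second corridor. Each corridor, read from $\mathcal A$ to $\mathcal B$, consists of arcs $\ell=-2m,\dots,2m$. Arc $\ell$ has $3\tau w_\ell$ slices, where
\[
w_0=m+2,\qquad w_\ell=1\quad(\ell\ne0).
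\]
The corridors use $6\tau(5m+2)\le N/2$ slices. We divide the other slices as evenly as possible, so that $\mathcal A$ and $\mathcal B$ each have at least $n/5$ sites.

\emph{Level} $\ell$ is the union of the two arcs with index $\ell$. Its \emph{core} $\mathcal C_\ell$ consists of the middle thirds of these two arcs. Around every cut between two levels we take the window of half-width $\tau$. The windows and cores are disjoint, and they avoid the $\tau$ slices on either side of $\mathcal B$.

Suppose that we shuffle all levels and then flip all windows. In expectation, the vector $\mathbf u$ of level averages of an array becomes $\mathbf u+\frac16\bm\Delta\mathbf u$, where
\begin{align}
[\bm\Delta\mathbf u]_\ell=\frac1{w_\ell}\sum_{k:\,|k-\ell|=1}(u_k-u_\ell)
\end{align}
and indices range over $-2m,\dots,2m$. This diffusion carries a small signal across the corridor in $O(m)$ steps, and a method could amplify it. We therefore need to cancel the transmission exactly. Cutting the chain would change $\bm\Delta$ by a constant. The next result shows that a change of order $m^{-2}$ is enough.

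\begin{myprop}\label{prop:block}
There are real matrices $\mathbf Y$, $\mathbf S$ and $\mathbf E$ such that
\begin{itemize}
\item[(i)] $\mathbf Y\mathbf e_{-2m}=\mathbf 0$, and one row of $\mathbf Y$ is $\mathbf e_{2m}^\top$;
\item[(ii)] $\mathbf Y(\bm\Delta+\mathbf E)=\mathbf S\mathbf Y$;
\item[(iii)] $\mathbf E\mathbf 1=\mathbf 0$, $\mathbf w^\top\mathbf E=\mathbf 0$, and
\[
\max_\ell\sum_k|E_{\ell k}|\le\frac{200}{m^2},\quad \max_k\sum_\ell w_\ell|E_{\ell k}|\le\frac{200}{m^2}.
\]
\end{itemize}
\end{myprop}
\textbf{Proof:} See Appendix~\ref{app:block}. \hfill$\blacksquare$

By (i), anything injected next to $\mathcal A$ lies in the kernel of $\mathbf Y$. By (ii), it stays there under $\bm\Delta+\mathbf E$. By (i) again, it is never seen next to $\mathcal B$. Property (iii) allows us to realize $\mathbf E$ by moving agents.

\begin{lemma}\label{lem:measure}
For $\zeta\in\mathbb C$ there is a complex measure $\nu_\zeta$ on the permutations of the core sites with the following properties. It is affine in $\zeta$, its total mass is $1$, and its total variation is at most $1+100|1-\zeta|/m^2$. If an array equals $u_\ell$ on each core $\mathcal C_\ell$, then the $\nu_\zeta$-integral of the permuted array equals $u_\ell+\frac{1-\zeta}{2}[\mathbf E\mathbf u]_\ell$ on $\mathcal C_\ell$.
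\end{lemma}
\textbf{Proof:} See Appendix~\ref{app:measure}. \hfill$\blacksquare$

Before each period, we now shuffle all levels, flip all windows, and permute the core sites according to $\nu_\zeta$. Let $\mathbb E_\zeta$ denote integration against the product of these measures over the $K$ periods. The product has total mass $1$ and is supported on $\tau$-mobile sequences. Its total variation is $1$ at $\zeta=1$, and at most
\begin{align}
\exp(300K/m^2)\qquad\text{for }|\zeta|=2.\label{eq:tv}
\end{align}

\section{Lower Bounds on the Convergence Time}\label{sec:bounds}

In this section, we turn the two constructions into lower bounds and compare them with \eqref{eq:up1} and \eqref{eq:up2}. We begin with averaging.

\begin{theorem}\label{thm:av}
Let $b=\lfloor N/(4\tau+4)\rfloor\ge4$ and $T\ge1$. For every conservative protocol, there are a nonzero input $\mathbf a$ with $\bar a=0$ and a $\tau$-mobile sequence such that
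\begin{align}
\mathbb E\|\mathbf x(T)\|\ge\cos^{2K}(\pi/b)\,\|\mathbf a\|.
\end{align}
\end{theorem}
\textbf{Proof:} See Appendix~\ref{app:av}. \hfill$\blacksquare$

\begin{remark}
The sequence does not depend on the protocol's coins, and each agent moves by only $O(\tau)$ slices between periods. On a ring with $\tau=1$, moves of bounded distance are enough to rule out acceleration.
\end{remark}

We next define the hard optimization instance. Let $\kappa>1$ and set
\[
J=\Big\lceil\frac{450K}{m^2}\Big\rceil,\qquad d=4J-1,\qquad \gamma=\frac{L-\mu}{10}.
\]
Let $q\in(0,1)$ solve $q+1/q=2+\mu/\gamma$. For $\mathbf x\in\mathbb R^d$, define
\begin{align*}
g_{\mathcal A}(\mathbf x)&=\tfrac12(1-x_1)^2+\tfrac12\sum_{j=2,4,\dots,d-1}(x_j-x_{j+1})^2,\\
g_{\mathcal B}(\mathbf x)&=\tfrac{1-q}2x_d^2+\tfrac12\sum_{j=1,3,\dots,d-2}(x_j-x_{j+1})^2 .
\end{align*}
The agents in $\mathcal A$ and $\mathcal B$ never move, so we may set
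\begin{align}
f_i(\mathbf x)=\frac\mu2\|\mathbf x\|^2+
\begin{cases}
\frac{\gamma n}{|\mathcal A|}\,g_{\mathcal A}(\mathbf x), & i\in\mathcal A,\\[2pt]
\frac{\gamma n}{|\mathcal B|}\,g_{\mathcal B}(\mathbf x), & i\in\mathcal B,\\[2pt]
0, & \text{otherwise.}
\end{cases}\label{eq:inst}
\end{align}
The Hessians of $g_{\mathcal A}$ and $g_{\mathcal B}$ have norm at most $2$. Hence every $f_i$ is $\mu$-strongly convex and $L$-smooth.

To reach coordinate $j$, a signal must travel from $\mathcal A$ to $\mathcal B$ at least $\lfloor j/2\rfloor$ times. Proposition~\ref{prop:div} shows that each trip contributes a factor $\zeta$.

\begin{myprop}\label{prop:div}
Run a deterministic linear gossip method on \eqref{eq:inst}. Then the $j$th coordinate of $\mathbb E_\zeta[\bar{\mathbf x}(T)]$ is a polynomial in $\zeta$ that is divisible by $\zeta^{\lfloor j/2\rfloor}$.
\end{myprop}
\textbf{Proof:} See Appendix~\ref{app:div}. \hfill$\blacksquare$

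A polynomial with a zero of high order at the origin must be much larger on $|\zeta|=2$ than at $\zeta=1$. Comparing this growth with \eqref{eq:tv} gives the second main result.

\begin{theorem}\label{thm:opt}
Let $m=\lfloor N/(84\tau)\rfloor\ge1$, $\kappa>1$ and $T\ge1$. For every linear gossip method run on \eqref{eq:inst}, there is a $\tau$-mobile sequence such that
\begin{align}
\mathbb E\|\bar{\mathbf x}(T)-\mathbf x^*\|\ge\frac{R}{36}\exp\Big(-\frac{7J}{\sqrt{\kappa-1}}\Big).
\end{align}
\end{theorem}
\textbf{Proof:} See Appendix~\ref{app:opt}. \hfill$\blacksquare$

\begin{corollary}\label{cor:main}
There is an absolute constant $\epsilon_0>0$ such that, for $N\ge84\tau$, $\kappa\ge2$ and $\epsilon\le\epsilon_0$,
\[
T_{\rm av}=\Omega\Big(\frac{N^2}{\tau}\log\frac1\epsilon\Big),\quad
T_{\rm opt}=\Omega\Big(\frac{N^2}{\tau}\sqrt\kappa\log\frac1\epsilon\Big).
\]
\end{corollary}
\textbf{Proof:} For $b\ge4$ we have $\cos^2(\pi/b)\ge e^{-20/b^2}$, so Theorem~\ref{thm:av} requires $K\ge\frac{b^2}{20}\log\frac1\epsilon$. Theorem~\ref{thm:opt} requires $\frac{450K}{m^2}+1\ge\frac{\sqrt{\kappa-1}}7\log\frac1{36\epsilon}$. Both $b$ and $m$ are $\Omega(N/\tau)$. For small $\epsilon_0$, either condition forces $K\ge2$, and then $T\ge K\tau/2$. \hfill$\blacksquare$

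On rings and tori of fixed dimension, Corollary~\ref{cor:main} matches \eqref{eq:up1}, and it matches \eqref{eq:up2} whenever $\epsilon\le1/(n\kappa)$. In particular, on rings with $\tau=1$ the convergence times are $\Theta(n^2\log(1/\epsilon))$ and $\Theta(n^2\sqrt\kappa\log(1/\epsilon))$. Linear scaling in $n$ requires $\tau=\Omega(n)$.

The same factor appears without strong convexity.

\begin{corollary}
Let $N\ge84\tau$, and let $\epsilon/(LR^2)$ be below a small absolute constant. Suppose that a linear gossip method guarantees $\mathbb E f(\bar{\mathbf x}(T))-f(\mathbf x^*)\le\epsilon$ for all convex $L$-smooth instances of scale $R$ and all $\tau$-mobile sequences. Then $T=\Omega\big(\frac{N^2}{\tau}\sqrt{LR^2/\epsilon}\big)$.
\end{corollary}
\textbf{Proof:} Apply Theorem~\ref{thm:opt} with $\kappa=1+J^2$, scaling the linear term of \eqref{eq:inst} to obtain the given $R$. The expected distance to $\mathbf x^*$ is $\Omega(R)$. By strong convexity and Jensen's inequality, the expected objective gap is $\Omega(LR^2/J^2)$. Hence $J=\Omega(\sqrt{LR^2/\epsilon})$, and we conclude as in Corollary~\ref{cor:main}. \hfill$\blacksquare$

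\begin{remark}
If $\mathcal H$ is an expander of bounded degree, then $\chi=\Theta(N^2)$ whatever the size of $\mathcal H$. For linear gossip methods, the bound $\Omega(\chi\sqrt\kappa\log(1/\epsilon))$ therefore holds at every order of $\chi$ up to $n^2$, which is the largest possible for connected graphs of bounded degree.
\end{remark}

\section{Conclusions}\label{sec:concl}

We showed that the linear-time guarantees of accelerated gossip do not extend to time-varying networks. On rings whose agents change places, plain gossip is optimal among conservative averaging protocols. For linear gossip methods, the quadratic cost multiplies the iteration complexity of Nesterov's method.

Several questions remain. Theorem~\ref{thm:opt} does not cover coefficients that differ among agents or adapt to the observed iterates. We do not determine the complexity of nonconservative, nonlinear protocols with short messages. It would also be of interest to extend the signed measure argument to nonsmooth objectives.

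\appendices

\section{Proof of Proposition~\ref{prop:mean}}\label{app:mean}

Fix the first $k$ periods. For any graph $\mathcal F$ on the agents, let $\psi_i(\mathcal F)$ be the value of $c_i^{k+1}$ when $\mathcal F$ is used throughout period $k+1$. We use three facts.
\begin{itemize}
\item On the empty graph, $\psi_i=c_i^k$.
\item The sum $\sum_i\psi_i(\mathcal F)$ does not depend on $\mathcal F$, because the protocol is conservative.
\item The value $\psi_i(\mathcal F)$ is determined by the neighbor lists of the agents within distance $\tau$ of $i$, because the period has at most $\tau$ rounds.
\end{itemize}
Suppose that no edge of $\mathcal F$ leaves a set $\mathcal U$. Deleting all edges outside $\mathcal U$ does not change the values in $\mathcal U$, and it sets the other values to $c_i^k$. Therefore
\begin{align}
\sum_{i\in\mathcal U}\psi_i(\mathcal F)=\sum_{i\in\mathcal U}c_i^k.\label{eq:closed}
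\end{align}

Now let $\mathcal F$ be the actual graph of period $k+1$. Obtain $\mathcal F_0$ from it by deleting the $b$ cuts between arcs, and put $\xi_i=\psi_i(\mathcal F)-\psi_i(\mathcal F_0)$. We show that the sum of $\xi_i$ over any arc has expectation zero.

Number the slices on each side of a deleted cut by $1,2,\dots$, and say that an agent is near the cut if its slice has number at most $\tau+1$. If $i$ is near no deleted cut, then $\xi_i=0$. If $i$ is near one, then $\xi_i$ depends only on neighbor lists in slices numbered at most $2\tau+1$. These lists involve only agents of the corresponding window, since $h=2\tau+2$.

This has two consequences. First, adding just this cut to $\mathcal F_0$ changes the values near it by $\xi_i$ and changes no other value. The sum of $\xi_i$ over the window is thus zero. Second, given the shuffles, no $\xi_i$ depends on the flips. Indeed, a reversal preserves both the graph on the agents of the window and the pairs of agents joined by its cut.

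So, given the shuffles, the two groups of agents in the halves of a window have fixed and opposite sums of $\xi_i$. Each of the two arcs receives either group with probability $1/2$. This proves the claim.

By \eqref{eq:closed}, the sum of $\psi_i(\mathcal F_0)$ over an arc equals the sum of $c_i^k$ over the agents that now occupy it. After the shuffles, the expected value of $c^k$ at a site of arc $\ell$ is $u_\ell^k$. The flips change this to $(u^k_\ell+u^k_{\ell\pm1})/2$ on the $h$ slices at the two ends of the arc. Averaging over its $s_\ell$ slices gives \eqref{eq:P}. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:block}}\label{app:block}

Let $\sigma(s)$ equal $1$ for $s\le0$, $\cos^2(\pi s/2)$ for $0\le s\le1$, and $0$ for $s\ge1$. For integers $k\ge0$ put
\[
\omega_k=\frac1m\,\sigma\Big(\frac{k-1}{m}\Big),
\]
and for $k\ge1$ put $\omega''_k=\omega_{k+1}-2\omega_k+\omega_{k-1}$. Then $\omega_0=\omega_1=1/m$, and $\omega_k=0$ for $k\ge m+1$. Since $|\sigma'|\le2$ and $\sigma'$ is $5$-Lipschitz,
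\begin{align}
|\omega_{k+1}-\omega_k|\le2/m^2,\qquad|\omega''_k|\le5/m^3.\label{eq:omega}
\end{align}

For a vector $\mathbf u$ indexed by levels, write $o_k=u_{-k}-u_k$, so that $o_0=0$. Define
\begin{align}
[\mathbf Y\mathbf u]_\ell=u_\ell+\sum_{k=\ell+1}^{2m}\omega_ko_k,\qquad0\le\ell\le2m.
\end{align}
The last row is $\mathbf e_{2m}^\top$, and $\mathbf Y\mathbf e_{-k}=\mathbf 0$ for $m+1\le k\le2m$. This proves (i).

Let $\mathbf Y\mathbf u=\mathbf 0$. Subtracting consecutive rows gives
\[
u_\ell-u_{\ell-1}=\omega_\ell o_\ell,\qquad1\le\ell\le2m.
\]
Hence $[\bm\Delta\mathbf u]_{2m}=0$, and for $1\le\ell<2m$,
\begin{align}
[\bm\Delta\mathbf u]_\ell=\omega_{\ell+1}o_{\ell+1}-\omega_\ell o_\ell.\label{eq:du}
\end{align}
The choice $w_0=m+2$ makes \eqref{eq:du} true for $\ell=0$ as well:
\[
[\bm\Delta\mathbf u]_0=\frac{o_1+2(u_1-u_0)}{m+2}=\frac{1+2/m}{m+2}\,o_1=\omega_1o_1 .
\]
For $1\le k<2m$ we have $[\bm\Delta\mathbf u]_{-k}-[\bm\Delta\mathbf u]_k=o_{k+1}-2o_k+o_{k-1}$. Summation by parts, with $\omega_{2m}=\omega_{2m+1}=0$, gives for $0\le\ell<2m$
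\begin{align}
&\sum_{k=\ell+1}^{2m-1}\omega_k(o_{k+1}-2o_k+o_{k-1})\nonumber\\
&\qquad=\omega_{\ell+1}o_\ell-\omega_\ell o_{\ell+1}+\sum_{k=\ell+1}^{2m}\omega''_ko_k.\label{eq:parts}
\end{align}
Adding \eqref{eq:du} and \eqref{eq:parts} shows that $[\mathbf Y\bm\Delta\mathbf u]_\ell=r_\ell(\mathbf u)$, where $r_{2m}=0$ and, for $\ell<2m$,
\[
r_\ell(\mathbf u)=(\omega_{\ell+1}-\omega_\ell)(o_\ell+o_{\ell+1})+\sum_{k=\ell+1}^{2m}\omega''_ko_k .
\]

For arbitrary $\mathbf u$, define $[\mathbf Q\mathbf u]_\ell=r_{|\ell|}(\mathbf u)$ for $-2m\le\ell\le2m$. The vector $\mathbf Q\mathbf u$ is even in $\ell$, so $[\mathbf Y\mathbf Q\mathbf u]_\ell=r_\ell(\mathbf u)$. Let $\mathbf v=\frac1m\sum_{k=m+1}^{2m}\mathbf e_{-k}$. Then $\mathbf Y\mathbf v=\mathbf 0$ and $\mathbf w^\top\mathbf v=1$. Set
\[
\mathbf E=-\mathbf Q+\mathbf v\mathbf w^\top\mathbf Q .
\]
The matrix $\mathbf Y(\bm\Delta+\mathbf E)=\mathbf Y\bm\Delta-\mathbf Y\mathbf Q$ vanishes on the kernel of $\mathbf Y$. It therefore equals $\mathbf S\mathbf Y$ for some $\mathbf S$, which proves (ii).

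We have $\mathbf w^\top\mathbf E=\mathbf 0$ by construction. We have $\mathbf E\mathbf 1=\mathbf 0$ because $\mathbf Q\mathbf u$ depends only on the differences $o_k$. For the same reason, column $0$ of $\mathbf Q$ is zero. By \eqref{eq:omega} and $\omega_0=\omega_1$,
\[
|Q_{\ell k}|\le\frac5{m^3}+\frac2{m^2}\,\mathbf 1\big\{\ell\ne0,\ |k|-|\ell|\in\{0,1\}\big\}.
\]
There are at most $4m$ nonzero columns, and $\sum_\ell w_\ell\le7m$. Thus
\[
\sum_k|Q_{\ell k}|\le\frac{28}{m^2},\qquad\sum_\ell w_\ell|Q_{\ell k}|\le\frac{43}{m^2}.
\]
It follows that $\mathbf v\mathbf w^\top\mathbf Q$ has absolute row sums at most $172/m^2$ and weighted absolute column sums at most $43/m^2$. Adding the two contributions proves (iii). \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:measure}}\label{app:measure}

Define a matrix on the core sites by
\[
\hat E_{pp'}=\frac{E_{\ell k}}{2|\mathcal C_k|},\qquad p\in\mathcal C_\ell,\ p'\in\mathcal C_k .
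\]
The size of $\mathcal C_\ell$ is proportional to $w_\ell$, and $w_k\ge1$. By Proposition~\ref{prop:block}(iii), every row and column of $\hat{\mathbf E}$ sums to zero and has absolute sum at most $2\beta$, where $\beta=50/m^2$.

The positive and negative parts of $\hat{\mathbf E}$ therefore have the same row sums and the same column sums, all at most $\beta$. The amounts by which the rows and the columns fall short of $\beta$ have equal totals. Hence one nonnegative matrix, added to both parts, makes all these sums equal to $\beta$. This gives
\[
\hat{\mathbf E}=\beta(\mathbf D^+-\mathbf D^-)
\]
with $\mathbf D^\pm$ doubly stochastic. By Birkhoff's theorem, $\mathbf D^\pm$ is the mean permutation matrix of a probability measure $\rho^\pm$. Set
\[
\nu_\zeta=\delta_{\rm id}+(1-\zeta)\beta(\rho^+-\rho^-).
\]
Its mass is $1$, and its total variation is at most $1+2\beta|1-\zeta|$. Its mean permutation matrix is $\mathbf I+(1-\zeta)\hat{\mathbf E}$, which acts as stated. \hfill$\blacksquare$

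\section{Proof of Theorem~\ref{thm:av}}\label{app:av}

The matrix $\mathbf P$ in \eqref{eq:P} is self-adjoint for the inner product $\langle\mathbf u,\mathbf v\rangle=\frac nN\sum_\ell s_\ell u_\ell v_\ell$. Let $\lambda$ be its largest eigenvalue on the orthogonal complement of $\mathbf 1$, and let $\bm\phi$ be a corresponding eigenvector. For any nonconstant $\mathbf u$,
\[
1-\lambda\le\frac{\frac h2\sum_\ell(u_{\ell+1}-u_\ell)^2}{\min_c\sum_\ell s_\ell(u_\ell-c)^2}.
\]
Take $u_\ell=\cos(2\pi\ell/b)$. The numerator is $2h\sin^2(\pi/b)\sum_\ell u_\ell^2$, and the denominator is at least $2h\sum_\ell u_\ell^2$. Hence $\lambda\ge\cos^2(\pi/b)$.

Choose a uniform sign $\eta\in\{-1,1\}$, and give the input $\eta\phi_\ell$ to each agent that starts in arc $\ell$. Then $\bar a=0$ and $\|\mathbf a\|^2=\langle\bm\phi,\bm\phi\rangle$.

Fix the coins. The value $c_i^0$ depends only on $a_i$, and $\sum_ic_i^0=\sum_ia_i$ for all inputs. Varying one input at a time shows that $c_i^0-a_i$ does not depend on the input. Averaging over $\eta$ therefore gives $\mathbb E[\eta\langle\mathbf u^0,\bm\phi\rangle]=\|\mathbf a\|^2$. By Proposition~\ref{prop:mean},
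\[
\mathbb E[\eta\langle\mathbf u^K,\bm\phi\rangle]=\lambda^K\|\mathbf a\|^2 .
\]
Since $c_i^K=x_i(T)$, the Cauchy--Schwarz inequality gives $|\langle\mathbf u^K,\bm\phi\rangle|\le\|\mathbf x(T)\|\,\|\mathbf a\|$. So the expectation of $\|\mathbf x(T)\|$ over the sign and the graph sequence is at least $\lambda^K\|\mathbf a\|$.

This holds for every outcome of the coins. Averaging over the coins and then choosing the worst sign and sequence completes the proof. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:div}}\label{app:div}

Index all registers by sites. Only corridor agents move, and they all have the same function, so the function at each site is fixed. The Laplacian is always that of $\mathcal G$. Since the functions are quadratic, every instruction is an affine map that does not depend on the placement.

The measure defining $\mathbb E_\zeta$ is a product of measures of mass $1$. Hence the integrated registers obey the same instructions, and each move acts on them by its mean permutation matrix. From now on, a register means an integrated register. Its entries lie in $\mathbb C[\zeta]^d$.

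Define the linear spaces
\begin{align*}
\mathcal M_{\mathcal A}&=\{\mathbf y\in\mathbb C[\zeta]^d:\ \zeta^{\lfloor j/2\rfloor}\text{ divides }y_j\text{ for all }j\},\\
\mathcal M_{\mathcal B}&=\{\mathbf y\in\mathbb C[\zeta]^d:\ \zeta^{\lceil j/2\rceil}\text{ divides }y_j\text{ for all }j\}.
\end{align*}
They satisfy $\zeta\mathcal M_{\mathcal A}\subseteq\mathcal M_{\mathcal B}\subseteq\mathcal M_{\mathcal A}$. The three oracles act as follows.
\begin{itemize}
\item In $\mathcal A$, the Hessian has diagonal blocks $\{1\},\{2,3\},\{4,5\},\dots$, and the linear term is a multiple of $\mathbf e_1$. The oracles thus preserve $\mathcal M_{\mathcal A}$.
\item In $\mathcal B$, the blocks are $\{1,2\},\{3,4\},\dots,\{d\}$, and there is no linear term. The oracles thus preserve $\mathcal M_{\mathcal B}$.
\item In the corridors, an oracle multiplies all entries by one scalar.
\end{itemize}

We prove by induction that every register, with level averages $\mathbf u$, satisfies the following at the end of each period.
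\begin{itemize}
\item[(a)] All its entries lie in $\mathcal M_{\mathcal A}$.
\item[(b)] Its entries on $\mathcal B$ lie in $\mathcal M_{\mathcal B}$.
\item[(c)] All entries of $\mathbf Y\mathbf u$ lie in $\mathcal M_{\mathcal B}$.
\end{itemize}
These hold for the zero register, and (a) implies the proposition.

\emph{The moves.} By Lemma~\ref{lem:measure}, after the moves a register equals $(u_\ell+u_{\ell+1})/2$ on each window between levels $\ell$ and $\ell+1$. It equals $u_\ell+\frac{1-\zeta}2[\mathbf E\mathbf u]_\ell$ on $\mathcal C_\ell$, and $u_\ell$ on the rest of level $\ell$. Its entries on $\mathcal A$ and $\mathcal B$ do not change. So (a) and (b) persist.

The new level averages are $\mathbf u'=\mathbf u+\frac16(\bm\Delta+(1-\zeta)\mathbf E)\mathbf u$. Proposition~\ref{prop:block}(ii) gives
\[
\mathbf Y\mathbf u'=\Big(\mathbf I+\frac16\mathbf S\Big)\mathbf Y\mathbf u-\frac\zeta6\,\mathbf Y\mathbf E\mathbf u .
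\]
The first term has entries in $\mathcal M_{\mathcal B}$ by (c). The second has entries in $\zeta\mathcal M_{\mathcal A}\subseteq\mathcal M_{\mathcal B}$ by (a). So (c) persists.

\emph{The instructions.} Along with (a)--(c), we show that after $r\le\tau$ exchanges of the period every register has two more properties.
\begin{itemize}
\item[(d)] It is constant on the central $2(\tau-r)$ slices of each window.
\item[(e)] Its entries on the $\tau-r$ slices on either side of $\mathcal B$ lie in $\mathcal M_{\mathcal B}$.
\end{itemize}
For $r=0$, (d) was shown above. The entries in (e) equal $u_{2m}$, which lies in $\mathcal M_{\mathcal B}$ by (c) and Proposition~\ref{prop:block}(i).

Combinations preserve (a)--(e), because these conditions are linear. Oracle calls preserve them by the three observations above.

Finally, consider an exchange applied to a register $\mathbf z$ after $r\le\tau-1$ earlier exchanges. The Laplacian combines only adjacent sites and annihilates constants. So the new register satisfies (a), it satisfies (b) because $\mathbf z$ satisfies (b) and (e), and it satisfies (d) and (e) with $r+1$ in place of $r$.

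It remains to check (c). The sum of $\mathbf L_t\mathbf z$ over a level is the sum of the differences of $\mathbf z$ along the edges that leave the level. By (d), these differences vanish on every cut between two levels. The vector of level averages of $\mathbf L_t\mathbf z$ is thus supported on levels $-2m$ and $2m$. Its entry at $2m$ lies in $\mathcal M_{\mathcal B}$ by (b) and (e). Its entry at $-2m$ is annihilated by $\mathbf Y$, by Proposition~\ref{prop:block}(i). This proves (c) and completes the induction. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

The objective is $f=\frac\mu2\|\mathbf x\|^2+\gamma(g_{\mathcal A}+g_{\mathcal B})$. With the conventions $x_0=1$ and $x_{d+1}=qx_d$, its optimality conditions are
\[
\mu x_j+\gamma(2x_j-x_{j-1}-x_{j+1})=0,\qquad1\le j\le d .
\]
Hence $x_j^*=q^j$. We also have $\|\nabla f_i(\mathbf 0)\|\le5\gamma$ and $\gamma=\|\nabla f(\mathbf 0)\|\le L\|\mathbf x^*\|$. It follows that $R\le6\|\mathbf x^*\|$.

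Let $\bm\Pi$ be the projection onto the coordinates $j\ge2J$. Since $d=4J-1$ and $q<1$,
\begin{align}
\|\bm\Pi\mathbf x^*\|^2=q^{4J-2}\sum_{j=1}^{2J}q^{2j}\ge\frac{q^{4J}}2\|\mathbf x^*\|^2.\label{eq:tail}
\end{align}

Let $\delta$ be the maximum of $\mathbb E\|\bar{\mathbf x}(T)-\mathbf x^*\|$ over the finitely many $\tau$-mobile sequences of length $T$. We may assume that $\delta<\infty$. Define
\[
\mathbf p(\zeta)=\bm\Pi\,\mathbb E_\zeta\big[\mathbb E\,\bar{\mathbf x}(T)\big],
\]
where the inner expectation is over the coins. Proposition~\ref{prop:div} applies to each outcome of the coins, so $\mathbf p$ is a polynomial divisible by $\zeta^J$.

The choice of $J$ gives $\exp(300K/m^2)\le2^J$. Since the measure has mass $1$, its total variation bounds yield
\begin{align*}
\|\mathbf p(1)-\bm\Pi\mathbf x^*\|&\le\delta,\\
\|\mathbf p(\zeta)-\bm\Pi\mathbf x^*\|&\le2^J\delta\qquad\text{for }|\zeta|=2 .
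\end{align*}
The maximum principle, applied to $\mathbf p(\zeta)/\zeta^J$ on the disc $|\zeta|\le2$, gives
\[
\|\bm\Pi\mathbf x^*\|-\delta\le\|\mathbf p(1)\|\le2^{-J}\|\bm\Pi\mathbf x^*\|+\delta .
\]
As $J\ge1$, we obtain $\delta\ge\|\bm\Pi\mathbf x^*\|/4$. Together with \eqref{eq:tail} and $R\le6\|\mathbf x^*\|$, this gives $\delta\ge q^{2J}R/36$.

Finally, write $q=e^{-\theta}$. Then $\theta^2\le2\cosh\theta-2=10/(\kappa-1)$, and so $q^{2J}\ge\exp(-7J/\sqrt{\kappa-1})$. \hfill$\blacksquare$

\end{document}
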